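# Lower bounds for the family of p-resistances at high accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Alamgir and von Luxburg showed that the family of $p$-resistances contains the shortest path distance ($p=1$), the resistance distance ($p=2$) and the inverse minimal cut ($p=\infty$). On a sparse graph with $n$ vertices, each of these three distance matrices can be computed in time $n^{2+o(1)}$. We prove that at high accuracy this list cannot be extended. Under the Strong Exponential Time Hypothesis, for every other rational $p>1$, computing all $p$-resistances with relative error $n^{-p}$ takes time $n^{3-o(1)}$ in the worst case. This matches the cost of solving a separate optimization problem for each pair. The bound holds for sparse unweighted $\varepsilon$-graphs in logarithmic dimension and for weighted lattices in every fixed dimension $d\ge3$. We also prove an unconditional separation at the same accuracy. On sparse unweighted graphs of logarithmic treedepth, the three classical distances can be read off from vertex labels of $O(\log^2 n)$ bits, whereas every other $p$ needs $n^{1/2-o(1)}$ bits.

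## 1 Introduction

The $p$-resistance between two vertices is the smallest cost of a unit flow between them, where an edge is charged for the $p$-th power of its current. Alamgir and von Luxburg (2011) studied this family as a remedy for the degeneration of the resistance distance on large geometric graphs. For data of dimension $d$ they recommended an exponent near $p^*=1+1/(d-1)$. They closed by asking whether the spectral formula for $p=2$ has an analogue for general $p$.

Much of the practical value of that formula is that it lets different pairs of vertices share work. Once the pseudo-inverse of the Laplacian is known, each resistance costs four table lookups. Work can also be shared at the two ends of the family, by shortest path trees and by Gomory–Hu trees. For other exponents one solves a convex problem for every pair. Kivimäki et al. (2014) and Saito and Herbster (2023) identify this as an obstacle to using $p$-resistances, and Kalman and Krauthgamer (2021) ask for better algorithms or for lower bounds.

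Our first result is a tight lower bound. Assume the Strong Exponential Time Hypothesis (SETH) and ask for relative error $n^{-p}$. Then, for every rational $p>1$ other than $2$, treating the pairs separately is optimal on sparse graphs, up to a factor $n^{o(1)}$. This includes the recommended exponent $p^*$ in every dimension $d\ge3$.

Our second result needs no hypothesis. It bounds the size of any representation of the vertices from which $p$-resistances can be recovered with relative error $n^{-p}$. On graphs of logarithmic treedepth the size is polylogarithmic for $p\in\{1,2,\infty\}$ and at least $n^{1/2-o(1)}$ for all other $p$.

Third, in Section 5 we extend the conditional bound, at the same accuracy, to two tasks from semi-supervised learning: ranking vertices by distance, and evaluating the solution of $q$-Laplacian regularization.

## 2 Intuition and main results

All graphs $G=(V,E)$ are undirected and connected, with weights $w_e>0$. A family of graphs is *sparse* if it has $O(n)$ edges and the weights are rational numbers of $O(\log n)$ bits.

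**Definition 1 ($p$-resistance; Alamgir and von Luxburg, 2011)** *For $1\le p<\infty$, let*
$$R_p(s,t):=\min\Big\{\sum_{e\in E}|i_e|^p/w_e\ \Big|\ i\text{ is a unit flow from }s\text{ to }t\Big\}.$$
*We write $R_\infty(s,t)$ for the inverse of the minimal number of edges in an $s$-$t$-cut.*

A number has *accuracy* $\eta$ if its relative error is at most $\eta$. Algorithms may be randomized with bounded error. SETH states that for every $\delta>0$ there is a $k$ such that no algorithm decides $k$-SAT on $v$ variables in time $O(2^{(1-\delta)v})$.

Our bounds on time hold on each of the following two classes of sparse geometric graphs:

**(I)** unweighted $\varepsilon$-graphs on $n$ points in $\mathbb R^{O(\log n)}$ with at most $2n$ edges;

**(II)** cubic lattices $\{1,\dots,n^{1/d}\}^d$ with weights of $O(\log n)$ bits, for any fixed $d\ge3$.

**Theorem 2 (Time needed for all $p$-resistances)** *Let $p\ge1$ be rational or $p=\infty$.*

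1. *On sparse graphs, all $p$-resistances can be computed with any fixed inverse polynomial accuracy in time $n^{2+o(1)}$ if $p\in\{1,2,\infty\}$, and in time $n^{3+o(1)}$ otherwise.*
2. *Let $p\notin\{1,2,\infty\}$ and $\delta>0$, and assume SETH. On each of the classes (I) and (II), no algorithm computes all $p$-resistances with accuracy $n^{-p}$ in time $O(n^{3-\delta})$. More generally, for rational $\beta\in(0,1]$, no algorithm achieves accuracy $n^{-(p-1+\beta)}$ in time $O(n^{2+\beta-\delta})$.*

Part (1) follows from known algorithms, and Part (2) is new. For $p=p^*$, Part (2) excludes time $n^{2+o(1)}$ at every accuracy $n^{-\mu}$ with $\mu>1/(d-1)$.

A *labeling scheme* for a class of graphs assigns a bit string to every vertex of every graph in the class. A decoder, which may depend on $p$ and $n$ but not on the graph, has to recover $R_p(s,t)$ from the strings of $s$ and $t$. Neither step is restricted in running time. A graph has *treedepth* at most $h$ if its vertices can be arranged in a rooted tree with $h$ levels so that each edge of the graph joins a vertex to one of its ancestors.

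**Theorem 3 (Space needed per vertex)** *Consider labeling schemes with accuracy $n^{-p}$ (exact if $p=\infty$) for simple unweighted graphs with $n$ vertices, at most $2n$ edges and treedepth at most $7\log_2n$.*

1. *If $p\in\{1,2,\infty\}$, labels of $O(\log^2n)$ bits suffice.*
2. *For every other real $p>1$, every $\delta>0$ and all large $n$, some label has at least $n^{1/2-\delta}$ bits.*

Again Part (1) uses known techniques and is included for comparison.

Both theorems come from one construction. Suppose that a few vertices, which we call hubs, separate a graph into many small pieces. A current from $a$ to $b$ creates a pattern of potentials on the hubs, and each piece responds by dissipating some energy. For $p=2$ the responses are quadratic forms in the pattern, so they can be added up in advance. For $p\ne2$ we make each piece perform its own test on the pattern. The $p$-resistance then reveals whether any of about $n$ tests succeeds for the pair $(a,b)$.

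The difficulty is that pieces whose test fails also dissipate energy. Their total is unknown and far exceeds the signal of one successful test. We therefore build two graphs in which the failing pieces dissipate the same energy up to an error of arbitrarily high order, and we subtract the two $p$-resistances.

## 3 Detecting orthogonal triples with p-resistances

From now on $1<p<\infty$ and $p\ne2$, unless stated otherwise. Let $q=p/(p-1)$ and $J(x)=\operatorname{sign}(x)|x|^{q-1}$. Constants may depend on $p$, on $d$ and on the parameter $\gamma$ below. The notation $\tilde O$ hides polylogarithmic factors.

### 3.1 Potentials

We use the standard duality between flows and potentials, which also holds for $p=2$:
$$R_p(s,t)=\max_\varphi\ \Big\{p\big(\varphi(s)-\varphi(t)\big)-(p-1)\,\mathcal E(\varphi)\Big\},\qquad \mathcal E(\varphi):=\sum_{e=(u,v)}w_e^{q-1}|\varphi(u)-\varphi(v)|^q.\tag{1}$$
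Indeed, Young's inequality gives $|i|^p/w\ge pix-(p-1)w^{q-1}|x|^q$, with equality for $i=w^{q-1}J(x)$. Summing over the edges proves "$\ge$". At a maximizer the currents $w_e^{q-1}J(\varphi(u)-\varphi(v))$ form a unit flow (Kirchhoff's law), which proves equality.

We call the maximizer the *potential* of the pair $(s,t)$. It satisfies $\varphi(s)-\varphi(t)=R_p(s,t)$. Currents run from higher to lower potential, so the optimal flow is a convex combination of simple $s$-$t$-paths. Kirchhoff's law also gives the maximum principle: on a vertex set that avoids $s$ and $t$, the potential lies between its extreme values on the outer neighbors of the set.

In the rest of this section all edges have weight 1, and parallel edges are allowed.

### 3.2 An equality test

The *energy* of a network with three terminals is the minimum of $\mathcal E$ when the terminals are held at potentials $x,y,z$. The next proposition provides two networks whose energies differ noticeably if $x\approx y$, and almost agree if $x$ is far from $y$. The third terminal sets the scale $|y-z|$ of this comparison.

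**Proposition 4 (Equality test)** *For every integer $m\ge1$ there are three-terminal networks $P^+$ and $P^-$ and a constant $\kappa>0$ such that the difference $\Delta(x,y,z)$ of their energies satisfies:*

1. *If $|x-y|\le\kappa|y-z|$, then $\kappa|y-z|^q\le\Delta(x,y,z)\le\kappa^{-1}|y-z|^q$.*
2. *If $x\neq z$ and $|y-z|\le\kappa|x-z|$, then $|\Delta(x,y,z)|\le\kappa^{-1}|y-z|^m|x-z|^{q-m}$.*

The networks are unions of stars, chosen so that $\Delta$ is a finite difference of order $m$. Part (1) holds because the series law for $p$-resistances is not polynomial. The proof is in the supplementary material.

### 3.3 The construction

Fix $\gamma\in(0,1)$, let $N$ be large, and set
$$\theta=\min\{1,p-1\},\qquad k=2+\lceil2/\theta^2\rceil,\qquad T=\lceil N^\gamma\rceil,\qquad M=NT^k.$$
Let $P^\pm$ be the networks of Proposition 4 for $m=\lceil q+2/\gamma\rceil$. Their size does not depend on $N$.

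The input consists of three lists $A,B,C$ of at most $N$ vectors in $\{0,1\}^D$, where $D\le\log^3N$. All vectors have first coordinate $0$. Entries of $C$ may be repeated, and each entry carries a sign. We write $\langle a,b,c\rangle=\sum_ia_ib_ic_i$. The graph $G$ has the following parts.

**Core.** There is a ground vertex $o$, and there are three hubs $h_i^0,h_i^+,h_i^-$ for each index $i=1,\dots,D$. Each hub is joined to $o$ by $M$ edges.

**Sources and sinks.** Each $a\in A$ is a vertex. For every $i$ it has one edge, to $h_i^0$ if $a_i=1$ and to $h_i^+$ otherwise. Each $b\in B$ is a vertex. For every $i$ it has one edge, to $h_i^0$ if $b_i=1$ and to $h_i^-$ otherwise.

**Probes.** A *probe of type* $c\in\{0,1\}^D$ is a vertex with the following edges:

- for every $i$ with $c_i=1$, it has $T^2$ edges to each of the three hubs of index $i$;
- for every $i$ with $c_i=0$, it has $T^2$ edges to each of the three hubs of index $1$;
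- it has $DT^2$ further edges to $h_1^+$.

**Tests.** Each entry $c$ of $C$ has its own probe $x_c$ of type $c$ and its own two probes $y_c,z_c$ of type $0$. The probe $z_c$ has $DT$ additional edges to $o$. On the terminals $x_c,y_c,z_c$ we place a copy of $P^+$ or $P^-$, according to the sign of the entry.

Let $\bar G$ be the graph obtained by reversing all signs. Both graphs have $\Theta(DM)$ edges. Deleting the core leaves at most $3N$ components, each with $O(1)$ vertices. The path through $o$ shows that $R_p(a,b)\le4$ for all $a\in A$ and $b\in B$.

**Proposition 5 (Potentials of the probes)** *Let $\varphi$ be the potential of a pair $(a,b)\in A\times B$ in $G$ or in $\bar G$, with $\varphi(o)=0$, and let $u=(DM)^{p-1}\varphi$. Uniformly over the lists, the pair and the entries $c$ of $C$:*

1. $|u(y_c)-u(z_c)|=\Theta(1/T)$.
2. *If $\langle a,b,c\rangle=0$, then $|u(x_c)-u(y_c)|=\tilde O(1/T^2)$.*
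3. *If $\langle a,b,c\rangle\ne0$, then $|u(x_c)-u(z_c)|=\Omega(1/D)$.*

The proof is in the supplementary material. Let $\omega_+(a,b)$ and $\omega_-(a,b)$ count the positive and the negative entries $c$ of $C$ with $\langle a,b,c\rangle=0$.

**Theorem 6 ($p$-resistances detect orthogonal triples)** *There is a constant $\kappa'>0$ such that for all large $N$ and all $(a,b)\in A\times B$,*
$$\kappa'\omega_+-\frac{\omega_-}{\kappa'}-1\ \le\ (DM)^pT^q\Big(R_p^{\bar G}(a,b)-R_p^{G}(a,b)\Big)\ \le\ \frac{\omega_+}{\kappa'}-\kappa'\omega_-+1.$$

*Proof.* In (1), first maximize over the inner vertices of all copies of $P^\pm$. This leaves two objectives $\Phi$ and $\bar\Phi$ on the same set of variables, with
$$\bar\Phi(\varphi)-\Phi(\varphi)=(p-1)\sum_{c\in C}\operatorname{sign}(c)\,\Delta\big(\varphi(x_c),\varphi(y_c),\varphi(z_c)\big).\tag{2}$$
If $\varphi$ and $\bar\varphi$ are their maximizers, then
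$$(\bar\Phi-\Phi)(\varphi)\ \le\ R_p^{\bar G}(a,b)-R_p^G(a,b)\ \le\ (\bar\Phi-\Phi)(\bar\varphi).$$
Proposition 5 applies to both maximizers. As $\Delta$ is homogeneous of degree $q$, replacing $\varphi$ by $u$ in (2) multiplies the sum by $(DM)^p$.

If $\langle a,b,c\rangle=0$, Part (1) of Proposition 4 shows that $\Delta(u(x_c),u(y_c),u(z_c))$ is positive and of order $\Theta(T^{-q})$. Otherwise Part (2) bounds its absolute value by $\tilde O(T^{-m})\le\tilde O(T^{-q}N^{-2})$. There are at most $N$ entries of the second kind, so together they contribute $o(T^{-q})$. □

The individual potentials are known only up to $\tilde O(T^{-2})$, which is much coarser than the cancellation we need. This does no harm, because (2) evaluates $P^+$ and $P^-$ at the same potentials.

## 4 Geometric graphs and the proofs of Theorems 2 and 3

The first parts of both theorems, and the next proposition, are proved in the supplementary material.

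**Proposition 7 (Geometric realization)** *Let $H$ be $G$ or $\bar G$.*

1. *Subdividing each edge of $H$ once gives a graph of class (I) and doubles all $p$-resistances between vertices of $H$.*
2. *For rational $p$ and each $d\ge3$, there is a lattice of class (II), with a marked vertex for each element of $A$ and of $B$, in which $R_p(a,b)$ differs from $R_p^H(a,b)$ by at most $N^{-2p}$ for all $(a,b)\in A\times B$.*

*In both cases the new graph has $n$ vertices with $N\le n\le\tilde O(M)$, and it can be constructed in time $\tilde O(M)$.*

### 4.1 Proof of Theorem 2, Part (2)

We use the following consequence of SETH (Impagliazzo et al., 2001; Williams, 2005; see Vassilevska Williams, 2018).

> Given three lists of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$, the problem of deciding whether they contain $a,b,c$, one from each list, with $\langle a,b,c\rangle=0$ cannot be solved in time $O(N^{3-\delta'})$ for any $\delta'>0$.

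Suppose that an algorithm achieves accuracy $n^{-(p-1+\beta)}$ in time $O(n^{2+\beta-\delta})$. We may assume $\delta<\beta$. Taking medians over $O(\log N)$ runs makes its failure probability at most $N^{-2}$. Put
$$K=\lceil kp+q\rceil+1,\qquad\rho=\lceil N^{1-\beta}\rceil\,T^K,$$
and choose a rational $\gamma>0$ with $(K+3k)\gamma\le\delta/2$. This is possible because $k$ and $K$ depend only on $p$. For large $N$ we have $\rho\le N$.

Prepend a zero coordinate to all vectors. Split the third list into $O(\rho)$ blocks of at most $\lfloor N/\rho\rfloor$ vectors. For each block, let $C$ contain $\rho$ positive copies of each of its vectors, and build $G$ and $\bar G$. By Theorem 6,
$$R_p^{\bar G}(a,b)-R_p^G(a,b)\ \begin{cases}\ \ge\ \Omega\big(N^{1-\beta-p}\,T/D^p\big)&\text{if }\langle a,b,c\rangle=0\text{ for some }c\in C,\\ \ \le\ N^{-p}&\text{otherwise.}\end{cases}\tag{3}$$

Run the algorithm on the realizations of $G$ and $\bar G$ from Proposition 7. The relevant resistances are $O(1)$ and $n\ge N$, so we learn each difference in (3) up to an additive error $O(N^{1-\beta-p})$. Comparison with the threshold $N^{1-\beta-p}\sqrt T$ therefore distinguishes the two cases for every pair $(a,b)$. The total time over all blocks is
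$$\tilde O\big(\rho M^{2+\beta-\delta}\big)\le\tilde O\big(N^{3-\delta}T^{K+3k}\big)\le\tilde O\big(N^{3-\delta/2}\big),$$
which contradicts SETH. □

### 4.2 Proof of Theorem 3, Part (2)

We encode an arbitrary binary matrix in the resistances and then count, as Gavoille et al. (2004) do for shortest paths.

Given $n$, let $N=\lfloor n^{1/(1+2k\gamma)}\rfloor$ and $\rho=T^K$. Let $Q=2^j$ be the largest power of two with $Q^2\rho\le N$. If $\gamma$ is small enough, then $Q\ge n^{1/2-\delta/2}$ for large $n$. For $\sigma,\tau\in\{0,1\}^j$, with bitwise complements $\bar\sigma,\bar\tau$, define vectors of length $D=4j+1$ by
$$a_\sigma=(0,\sigma,\bar\sigma,\mathbf 1,\mathbf 1),\qquad b_\tau=(0,\mathbf 1,\mathbf 1,\tau,\bar\tau),\qquad c_{\sigma\tau}=(0,\bar\sigma,\sigma,\bar\tau,\tau).$$
Then $\langle a_{\sigma'},b_{\tau'},c_{\sigma\tau}\rangle=0$ if and only if $\sigma'=\sigma$ and $\tau'=\tau$.

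Let $A$ and $B$ consist of all $a_\sigma$ and all $b_\tau$. For a set $X$ of pairs $(\sigma,\tau)$, let $C$ contain $\rho$ positive copies of $c_{\sigma\tau}$ for each pair in $X$. Subdivide the edges of $G$ and $\bar G$. The resulting graphs have $\tilde O(N^{1+k\gamma})\le n$ vertices. Attach leaves to $o$ until each has exactly $n$ vertices. This changes no resistance between existing vertices, and there are at most $2n$ edges.

To bound the treedepth, arrange the core in a path starting at the root. Below it, arrange each component of the unsubdivided graph minus the core as a separate path. Make each subdivision vertex a child of its deeper neighbor, and each added leaf a child of $o$. This tree has $3D+O(1)\le7\log_2n$ levels.

By (3) with $\beta=1$, the labels of the $2Q$ sources and sinks in the two graphs determine $X$. There are $2^{Q^2}$ choices of $X$. If all labels have at most $\ell$ bits, then $4Q(\ell+1)\ge Q^2$. Hence $\ell\ge Q/4-1\ge n^{1/2-\delta}$ for large $n$. □

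## 5 Consequences for semi-supervised learning

Learning algorithms often use distances only through comparisons such as $R_p(v,s)<R_p(v,t)$. Call an ordering of the vertices a *ranking for $v$* if $s$ precedes $t$ whenever $(1+n^{-p})R_p(v,s)<R_p(v,t)$.

Alamgir and von Luxburg (2011) also propose $q$-Laplacian regularization. With one labeled point per class, its solution $\varphi_{st}$ minimizes $\mathcal E$ subject to $\varphi(s)=1$ and $\varphi(t)=-1$. For $p=2$ we have $\varphi_{st}(v)=(R_2(v,t)-R_2(v,s))/R_2(s,t)$. So, on a sparse graph, preprocessing time $n^{2+o(1)}$ suffices to answer any query $(s,t,v)$ with a few arithmetic operations.

**Theorem 8 (Rankings and regularization)** *Let $p>1$ be rational with $p\ne2$, let $\delta>0$, and assume SETH.*

1. *On each of the classes (I) and (II), no algorithm computes a ranking for every vertex in total time $O(n^{3-\delta})$.*
2. *On unweighted graphs with at most $2n$ edges, no data structure with preprocessing time $O(n^{3-\delta})$ returns $\varphi_{st}(v)$ with additive error $n^{-p}$ in time $O(n^{1-\delta})$ per query $(s,t,v)$.*

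*Proof.* We modify the reduction of Section 4.1 with $\beta=1$.

*Part (1).* For each block, first add $\rho'=\lceil\rho/\sqrt T\rceil$ negative copies of the zero vector to $C$. Then append two coordinates as follows:

- extend each $a$ by $(1,1)$;
- replace each $b$ by $b^1=(b,1,0)$ and $b^2=(b,0,1)$;
- replace each entry $c$ by $c^1=(c,0,1)$ with the same sign and $c^2=(c,1,0)$ with the opposite sign.

We start from lists and blocks that are four times shorter, so that all lists still have at most $N$ entries.

Exchanging the last two coordinates gives an isomorphism from $G$ to $\bar G$ that fixes each $a$ and exchanges $b^1$ and $b^2$. Hence
$$R_p^G(a,b^2)-R_p^G(a,b^1)=R_p^{\bar G}(a,b^1)-R_p^G(a,b^1).$$
No entry $c^2$ has $\langle a,b^1,c^2\rangle=0$. Thus $\omega_-(a,b^1)=\rho'$. Moreover, $\omega_+(a,b^1)$ is at least $\rho$ if the block contains a vector $c$ with $\langle a,b,c\rangle=0$, and is zero otherwise.

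By Theorem 6 the difference above is positive in the first case and negative in the second. In both cases its absolute value is $\Omega(N^{-p}\sqrt T/D^p)$, which is much larger than $n^{-p}$. So the order of $b^1$ and $b^2$ in a ranking for $a$ tells us which case holds.

*Part (2).* In the subdivided graphs, attach a leaf $a'$ to each $a\in A$. Under a unit current from $a'$ to $b$, the potential drops by $1$ from $a'$ to $a$, and by $R=R_p(a,b)\le8$ from $a$ to $b$. Hence $\varphi_{a'b}(a)=(R-1)/(R+1)$. So $N^2$ queries give all these resistances with additive error $O(N^{-p})$, in total time $O(n^{3-\delta})$. This is all that Section 4.1 needs. □

## 6 Related work

### 6.1 Computing p-resistances

The closest earlier work is Kalman and Krauthgamer (2021). They prove that a local star–triangle transformation exists exactly for $p\in\{1,2,\infty\}$, and they pose the all-pairs problem. A recent preprint (arXiv:2612.22878) proves incompressibility results for three-terminal networks with a power law. These results concern the replacement of one network by another. Theorems 2 and 3 show that the same three exponents are exceptional for arbitrary algorithms and arbitrary encodings. We know of no earlier superquadratic lower bound for all-pairs $p$-resistances on sparse graphs.

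Saito and Herbster (2023) reuse the pseudo-inverse of the Laplacian to approximate $p$-resistances within a factor that depends on the graph. Under SETH, no refinement of such a method reaches accuracy $n^{-p}$ in time $O(n^{3-\delta})$. For $p=2$, Dwaraknath et al. (2023) give conditional lower bounds against algorithms that avoid fast matrix multiplication. On sparse graphs that case is almost quadratic by Theorem 2.

### 6.2 Related lower bounds

Krauthgamer and Trabelsi (2018) proved a cubic bound under SETH for all-pairs maximum flow in sparse directed graphs. Abboud et al. (2021) treated undirected graphs with vertex capacities. From this work we take the plan of letting the source choose $a$, the sink choose $b$, and the graph search over $c$. Their reductions steer the flow with directions or vertex capacities, and neither is available here. Propositions 4 and 5 take their place.

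The principle that non-polynomial functions cause hardness at high accuracy appears in Alman et al. (2020) for kernel sums and in Li et al. (2020) for sketches of norms. In our setting the edge energy $|x|^q$ is a polynomial whenever $q$ is an even integer, for example at $p=p^*$ in even dimension. Our bounds cover these exponents too, because minimizing over the center of a star destroys polynomiality unless $q=2$.

## 7 Conclusions

At accuracy $n^{-p}$, the three classical members of the family are the only ones with short labels on graphs of logarithmic treedepth. Under SETH, no other rational exponent allows all distances in a sparse graph to be computed polynomially faster than one pair at a time.

This limits what a spectral theory for general $p$ can deliver. No formula can recover $R_p(s,t)$ with this accuracy from $n^{1/2-\delta}$ eigenvalues and the entries of the corresponding eigenvectors at $s$ and $t$, each stored with polylogarithmically many bits. Formulas with more terms are not excluded, but under SETH they cannot give an algorithm with running time $O(n^{3-\delta})$.

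Our bounds concern worst-case graphs and inverse polynomial accuracy. They make no claim about constant accuracy or about graphs built on i.i.d. samples. We have shown that the exponent $3$ is tight, but not that the exponents $2+\beta$ for $\beta<1$ or the exponent $1/2$ in Theorem 3 are.

# SUPPLEMENTARY MATERIAL

## Proof of Proposition 4

Let $\alpha_1,\alpha_2$ be positive integers, to be chosen below. For $j=0,\dots,m$, consider the star whose center has $\alpha_1$ edges to the first terminal, $j$ edges to the second and $\alpha_2+m-j$ edges to the third. Its energy is
$$g_j(x,y,z)=\min_{v\in\mathbb R}\Big\{\alpha_1|v-x|^q+j|v-y|^q+(\alpha_2+m-j)|v-z|^q\Big\}.$$
Put $\binom mj$ copies of this star into $P^+$ if $m-j$ is even, and into $P^-$ otherwise. Then
$$\Delta=\sum_{j=0}^m(-1)^{m-j}\binom mj g_j.$$
This function is continuous, and for all real $\lambda,\mu$ it satisfies
$$\Delta(\lambda x+\mu,\lambda y+\mu,\lambda z+\mu)=|\lambda|^q\Delta(x,y,z).\tag{4}$$

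*Proof of Part (2).* By (4) it suffices to show that $\Delta(1,\eta,0)=O(|\eta|^m)$ as $\eta\to0$. Define
$$\Gamma(\eta_1,\dots,\eta_m)=\min_v\Big\{\alpha_1|v-1|^q+\alpha_2|v|^q+\sum_{i=1}^m|v-\eta_i|^q\Big\}.$$
At the origin the minimizer $v_0$ lies strictly between $0$ and $1$. Near $(v_0,0,\dots,0)$ none of the absolute values vanishes, so the expression in braces is smooth and has positive second derivative in $v$. The implicit function theorem gives a smooth family of critical points, and by convexity they are the minimizers. Hence $\Gamma$ is smooth near the origin.

For $I\subseteq\{1,\dots,m\}$ we have $\Gamma(\eta\mathbf 1_I)=g_{|I|}(1,\eta,0)$. Therefore
$$\Delta(1,\eta,0)=\sum_I(-1)^{m-|I|}\Gamma(\eta\mathbf 1_I)=\int_0^\eta\!\!\cdots\!\int_0^\eta\partial_1\cdots\partial_m\Gamma\ d\eta_1\cdots d\eta_m=O(|\eta|^m).$$

*Proof of Part (1).* It suffices to choose $\alpha_1,\alpha_2$ with $\Delta(0,0,1)\ne0$. After exchanging $P^+$ and $P^-$ if necessary, the claim then follows from continuity and (4).

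For $0<r<1$, the series law reads
$$S(r):=\min_v\big\{r|v|^q+(1-r)|v-1|^q\big\}=\frac{r(1-r)}{\big(r^{p-1}+(1-r)^{p-1}\big)^{1/(p-1)}}.$$
With $\alpha=\alpha_1+\alpha_2+m$ we get
$$\Delta(0,0,1)=\alpha\sum_{j=0}^m(-1)^{m-j}\binom mj S\Big(\frac{\alpha_1+j}{\alpha}\Big).$$
Suppose that this vanishes for all $\alpha_1,\alpha_2$. Multiply by $\alpha^{m-1}$ and let $\alpha\to\infty$ with $\alpha_1/\alpha\to r$. This gives $S^{(m)}(r)=0$ for every $r\in(0,1)$, so $S$ is a polynomial.

As $S$ tends to zero at both endpoints, $S(r)=r(1-r)\pi(r)$ for a polynomial $\pi$. It satisfies $\pi(0)=1$ and
$$\pi(r)^{p-1}\big(r^{p-1}+(1-r)^{p-1}\big)=1.\tag{5}$$
Thus $r^{p-1}=\pi(r)^{1-p}-(1-r)^{p-1}$ extends analytically to $r=0$, which forces $p-1$ to be an integer. Both factors in (5) are then polynomials, so both are constant. Comparing the second factor at $r=0$ and $r=1/2$ gives $1=2^{2-p}$. This contradicts $p\ne2$. □

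## Proof of Proposition 5

Fix $(a,b)$. Let $W$ be the set of all vertices other than $a$, $b$ and the core. All outer neighbors of $W$ lie in the core. For a hub $h$, put $\nu(h)=\mathbf 1[h\sim a]-\mathbf 1[h\sim b]$. The construction gives the following values.

| $(a_i,b_i)$ | $\nu(h_i^0)$ | $\nu(h_i^+)$ | $\nu(h_i^-)$ |
|---|---|---|---|
| $(0,0)$ | $0$ | $1$ | $-1$ |
| $(1,0)$ | $1$ | $0$ | $-1$ |
| $(0,1)$ | $-1$ | $1$ | $0$ |
| $(1,1)$ | $0$ | $0$ | $0$ |

So the three hubs of index $i$ carry the values $-1,0,1$ in some order if $a_ib_i=0$, and three zeros otherwise. Also $\nu(h_1^+)=1$.

*Step 1: the hubs.* We show that
$$\zeta:=\max_h|u(h)-\nu(h)|=\tilde O(T^{-2}).\tag{6}$$
The $M$ edges between a hub $h$ and $o$ carry a total current of at most $1$. Hence $|\varphi(h)|\le\Lambda:=M^{1-p}$. By the maximum principle, $|\varphi|\le\Lambda$ on $W$. Every edge that is not incident to $a$ or $b$ therefore carries at most $J(2\Lambda)=O(1/M)$.

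Kirchhoff's law at $a$ gives $J(\varphi(a)-\Lambda)\le1/D\le J(\varphi(a)+\Lambda)$, so $|\varphi(a)-D^{1-p}|\le\Lambda$. The potential drop on each edge at $a$ is thus within $2\Lambda$ of $D^{1-p}$, and its current is $1/D+\tilde O(M^{1-p})$. The same holds for the edges into $b$.

A hub $h$ has $\tilde O(NT^2)$ edges to $W$. Kirchhoff's law at $h$, multiplied by $D$, now gives
$$J(u(h))=DM\,J(\varphi(h))=\nu(h)+\tilde O\big(M^{1-p}+NT^2/M\big)=\nu(h)+\tilde O\big(T^{-2/\theta}\big).$$
The last step uses $k(p-1)\ge2/\theta$ and $k-2\ge2/\theta$. The inverse $J^{-1}(x)=\operatorname{sign}(x)|x|^{p-1}$ fixes $-1,0,1$ and is $\theta$-Hölder on $[-2,2]$. This proves (6). By the maximum principle we also get $|u|\le2$ on $W$ for large $N$.

*Step 2: the equation of a probe.* Let $v$ be a probe of type $c$, and put $\lambda=\langle a,b,c\rangle/D$. Let $\tau=1/T$ if $v$ has the additional edges to $o$, and $\tau=0$ otherwise. Suppose for a moment that the hubs have exactly the potentials $\nu(h)$ and that $v$ has potential $\xi$. By the table, the current from the core into $v$, divided by $DT^2$, is then
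$$F_{\lambda,\tau}(\xi)=(2-\lambda)J(1-\xi)-(1+2\lambda+\tau)J(\xi)-(1-\lambda)J(1+\xi).$$

Consider this function for all $\lambda,\tau\in[0,1]$. On $[-3,3]$ it is absolutely continuous. Its derivative is almost everywhere at most $-(q-1)(|1-\xi|^{q-2}+|\xi|^{q-2})$, which is bounded above by a negative constant. Since $F_{\lambda,\tau}(0)=1$ and $F_{\lambda,\tau}(1)\le-1$, it has a unique zero $\xi(\lambda,\tau)\in(0,1)$.

Now return to the true potentials. The probe has $O(1)$ edges that do not lead to the core. The values of $u$ at the two ends of such an edge differ by at most $4$. Kirchhoff's law at $v$ and the monotonicity of $J$ therefore give
$$F_{\lambda,\tau}\big(u(v)+\zeta\big)\le O(T^{-2}),\qquad F_{\lambda,\tau}\big(u(v)-\zeta\big)\ge-O(T^{-2}).$$
Together with the bound on the derivative and (6), this yields
$$u(v)=\xi(\lambda,\tau)+\tilde O(T^{-2}).\tag{7}$$

*Step 3: separation of the zeros.* By uniform continuity of $F$ in $(\lambda,\tau,\xi)$, all zeros $\xi(\lambda,\tau)$ lie in one compact subinterval of $(0,1)$. On this interval $-F'_{\lambda,\tau}$ lies between two positive constants. Write $\xi_0=\xi(0,0)$. The mean value theorem gives
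$$|\xi(\lambda,\tau)-\xi_0|=\Theta\big(|F_{\lambda,\tau}(\xi_0)|\big)=\Theta\big(|\lambda\chi-\tau J(\xi_0)|\big),$$
where
$$\chi=J(1+\xi_0)-J(1-\xi_0)-2J(\xi_0).$$
On the positive reals, $J$ is strictly superadditive for $q>2$ and strictly subadditive for $q<2$. Since $1+\xi_0=(1-\xi_0)+\xi_0+\xi_0$, we conclude that $\chi\ne0$. Hence
$$|\xi(\lambda,0)-\xi_0|=\Theta(\lambda),\qquad|\xi(0,1/T)-\xi_0|=\Theta(1/T).$$

By (7), the values $u(x_c)$, $u(y_c)$ and $u(z_c)$ are within $\tilde O(T^{-2})$ of $\xi(\lambda,0)$, $\xi_0$ and $\xi(0,1/T)$, respectively. Either $\lambda=0$ or $\lambda\ge1/D$, and $T$ grows faster than any power of $\log N$. All three statements follow. □

## Proof of Proposition 7

*Proof of Part (1).* Both halves of a subdivided edge carry the same flow, so all costs double. The new graph is simple. It has $n=\Theta(DM)$ vertices and at most $2n$ edges.

Take orthonormal vectors $f_v$ and $f_e$, indexed by the vertices and edges of $H$. Place the vertex $v$ at $f_v$. Place the subdivision vertex of $e=\{v,v'\}$ at $(f_v+f_{v'})/2+f_e$. Adjacent points have squared distance $3/2$, and all other pairs have squared distance at least $2$.

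A scaled random sign matrix with $O(\log n)$ rows preserves all squared distances within a factor $1\pm0.1$, with probability at least $1-n^{-2}$ (Achlioptas, 2003). The graph is then the $\varepsilon$-graph of the projected points for $\varepsilon^2=1.7$. Each original point has at most three nonzero coordinates, so the projection takes time $\tilde O(n)$.

*Proof of Part (2).* We first represent each vertex of $H$ by a connected region of the lattice.

Give each vertex of $H$ a color in $\{0,\dots,L-1\}$, where $L=3D+O(1)$. Each core vertex gets a color used by no other vertex. Within each component of $H$ minus the core, the colors are distinct. Let $\ell=\lceil(3N)^{1/d}\rceil$, and divide the lattice $\{0,\dots,L\ell-1\}^d$ into $\ell^d$ cubic cells of side $L$. Assign a separate cell to each component. The lattice has $n$ vertices with $N\le n\le\tilde O(N)$.

Let $W_j$ be the set of lattice points with at least $d-1$ coordinates congruent to $j$ modulo $L$. These sets are disjoint because $d\ge3$. Within a cell, $W_j$ consists of $d$ segments through one point. The segments of adjacent cells join up, so $W_j$ is connected. A core vertex of color $j$ receives the region $W_j$. Any other vertex of color $j$ receives the part of $W_j$ in its cell.

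Now let $v,v'$ be adjacent in $H$, with colors $j<j'$. Use the cell of their component, or the first cell if both lie in the core. In the coordinates of this cell, take a shortest lattice path
$$\text{from }\ (j',j,j,\dots,j)\in W_j\ \text{ to }\ (j',j,j',\dots,j')\in W_{j'}.$$
Its first two coordinates are constant and different from each other. A point on it can therefore belong to $W_i$ only if $i\in\{j,j'\}$ and all remaining coordinates equal $i$. So its inner points lie in no $W_i$. Different paths in one cell have different pairs $(j',j)$ and are disjoint. Add the inner points of the path to the region of $v'$, and call its first edge the *link* of $v$ and $v'$.

If $v$ and $v'$ are joined by $\mu$ parallel edges in $H$, give their link the weight $\mu^{p-1}$. By (1), the link is equivalent to these edges. Give weight $Z$ to the edges inside regions and weight $1/Z$ to all remaining edges. Mark any point in the region of each $a$ and each $b$. Let $R'$ be the $p$-resistance between the marked points of a pair $(a,b)$.

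For an upper bound on $R'$, decompose the optimal flow in $H$ into simple paths. Lift each of them to a simple lattice path through the corresponding links and regions. Every edge inside a region then carries at most $1$, so
$$R'\le R_p^H(a,b)+dn/Z.$$
For a lower bound, take the potential in $H$ with $\varphi(b)=0$. Its values lie in $[0,4]$. Make it constant on each region, set it to zero elsewhere, and insert it into (1). This gives
$$R'\ge R_p^H(a,b)-(p-1)\,dn\,4^qZ^{1-q}.$$

If $Z$ is a sufficiently large fixed power of $n$, both errors are at most $N^{-2p}/2$. Finally, changing all weights by a factor $1\pm\eta$ changes $R'$ by a factor $1\pm O(\eta)$. We can therefore round the link weights to $O(\log n)$ bits at a further cost of at most $N^{-2p}/2$. □

## Proof of Theorem 2, Part (1)

For $p=1$, run Dijkstra's algorithm from each vertex. For $p=2$, compute the pseudo-inverse of the Laplacian by solving $n$ linear systems. Each takes time $\tilde O(n)$ at inverse polynomial accuracy (Spielman and Teng, 2004).

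For the other cases we use Chen et al. (2022, Corollary 1.2 and Section 10). For polynomially bounded inputs, their algorithms compute an exact maximum flow, or a weighted $p$-norm flow with any fixed inverse polynomial additive error, in time $|E|^{1+o(1)}$ with high probability.

For $p=\infty$, all minimal cuts are determined by $n-1$ maximum flow computations (Gomory and Hu, 1961). For the remaining $p$, compute one $p$-norm flow per pair. Some edge at $s$ carries at least $1/|E|$ of any unit flow, so $R_p(s,t)\ge n^{-O(1)}$ for $s\neq t$. Small additive error therefore gives small relative error. □

## Proof of Theorem 3, Part (1)

For $p=\infty$, Katz et al. (2004) give exact labels of $O(\log^2n)$ bits for minimal cuts in all unweighted graphs. For the other two cases, fix a tree that witnesses the treedepth. We count each vertex among its own ancestors.

For $p=1$, store at each vertex the names of its ancestors and the distances to them. Every $s$-$t$-path contains a common ancestor of $s$ and $t$, so these data determine $R_1(s,t)$.

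For $p=2$ we use the factorization behind nested dissection (George, 1973). Consider the functions that vanish at the root, with the inner product whose squared norm is $\mathcal E$. For each other vertex $v$, take the component of $\mathbf 1_v$ orthogonal to all functions supported on the proper descendants of $v$. Normalize it and call it $\psi_v$.

The function $\psi_v$ is supported on the subtree of $v$. No edge joins two disjoint subtrees, so the $\psi_v$ form an orthonormal basis. By (1),
$$R_2(s,t)=\sum_v\big(\psi_v(s)-\psi_v(t)\big)^2.$$
Store at $s$ the pairs $(v,\psi_v(s))$ for its $O(\log n)$ ancestors $v$ other than the root. All other values $\psi_v(s)$ are zero. We have $\psi_v(s)^2\le R_2(s,\text{root})\le n$, and $R_2(s,t)\ge1/n$ for $s\ne t$. Hence $O(\log n)$ bits per value give accuracy $n^{-2}$. □
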